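# Fixed Points of Two-Neuron Recurrent Networks – A Short Proof of the Stability Region Theorem

Claude

*Autonomous unpublished manuscript*

**Abstract**

A short proof is given of the theorem of Tiňo, Horne, Giles and Collingwood on the position and stability types of fixed points in a recurrent neural network (RNN) with two self-exciting, mutually inhibiting neurons. The geometric analysis of the eigenvalue formula is replaced by checking the sign of the characteristic polynomial at 0 and at 1. The argument gives more than the original statement: every fixed point outside the four corner regions is a saddle, and there are never any repellors. For networks with biases, the same polynomial yields the three-region classification and an exact condition for repellors to be possible.

## 1 Introduction

An RNN that repeatedly reads one input symbol acts as an iterated map. Tiňo, Horne, Giles and Collingwood [8] used this view to relate the loops of a finite state machine to the attractive fixed points of a network trained to mimic it. Their main result,¹ Theorem 2 of [8], divides the state space of a two-neuron network into regions reserved for attractive, saddle and repulsive fixed points. It also gives a condition on the weights that rules out repellors.

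The proof in [8] starts from the quadratic formula for the eigenvalues. Two inequalities containing square roots lead to a hyperbola in the plane of sigmoid derivatives. Its asymptotes are computed, its branches are located relative to an auxiliary line, and the resulting regions are pulled back to the state space.

The closest later work is that of Tiňo, Horne and Giles [6], [7], who treat more general networks, again by geometric arguments in the space of derivatives. I know of no simpler published proof.²

The proof below needs neither the eigenvalue formula nor the geometry. Its main step is to apply the Jacobian at a fixed point *to the fixed point itself*. The inequality $z<1+e^z$ then determines the sign of the characteristic polynomial at 1 everywhere outside the corner regions.

Section 2 fixes the terminology, and section 3 contains the proof. Section 4, which is not needed for the theorem of [8], treats biases. The origins of the tools are discussed in section 5.

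¹ The only other theorem in [8], Theorem 1, is an immediate application of a lemma of Li. As printed, it also holds vacuously. It assumes that a vertex of the unit cube lies in the closure of the image of a set of states, whereas a sigmoid map with finite weights sends the closed cube to a compact subset of the open cube.

² The comparison with [6] and [7] is based on the description of the method in their abstracts.

## 2 Dynamical Systems

The definitions are those of [8]. Let $x_*$ be a fixed point of a smooth planar map, and let $J$ be the Jacobian at $x_*$. The point $x_*$ is called

- *attractive*, if all trajectories starting in some neighborhood of $x_*$ converge to $x_*$,
- a *repellor*, if both eigenvalues of $J$ have modulus greater than 1,
- a *saddle*, if one eigenvalue has modulus less than 1 and the other has modulus greater than 1.

In [8] it is taken as background that an eigenvalue of modulus greater than 1 excludes attractivity. To keep the present paper self-contained, the case needed is verified in a remark at the end of section 3.

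## 3 RNN with Two State Neurons

Let $g(z)=1/(1+e^{-z})$. The network evolves on $(0,1)^2$ according to

$$(u_{n+1},v_{n+1})=\big(g(\alpha u_n+\beta v_n),\ g(\gamma u_n+\delta v_n)\big). \tag{1}$$

For $w>4$, put $\Delta(w)=\frac12\sqrt{1-4/w}$ and define the inner and outer sets

$$I_w=\{\ell\in(0,1):\ |\ell-\tfrac12|<\Delta(w)\},\qquad O_w=\{\ell\in(0,1):\ |\ell-\tfrac12|>\Delta(w)\}.$$

Since $\ell(1-\ell)=\frac14-(\ell-\frac12)^2$, for $\ell\in(0,1)$ we have

$$\ell\in I_w\iff w\ell(1-\ell)>1,\qquad \ell\in O_w\iff w\ell(1-\ell)<1. \tag{2}$$

The regions written in [8] as $\bigcup_i R_i^A$, $\bigcup_i R_i^S$ and $\bigcup_i R_i^R$ are, respectively,

$$R^A=O_\alpha\times O_\delta,\qquad R^S=(I_\alpha\times O_\delta)\cup(O_\alpha\times I_\delta),\qquad R^R=I_\alpha\times I_\delta .$$

They are pairwise disjoint, and $R^A$ consists of four rectangles at the corners of the square.

**Theorem 1:** *Suppose $\alpha,\delta>4$, $\beta,\gamma<0$ and $\alpha\delta>\beta\gamma$. Then (1) has no repellors, and each of its fixed points outside $R^A$ is a saddle.*

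*Proof:* Since $g'=g(1-g)$, the Jacobian at a fixed point $(u,v)$ is

$$J=\begin{pmatrix}\alpha u(1-u)&\beta u(1-u)\\ \gamma v(1-v)&\delta v(1-v)\end{pmatrix}=:\begin{pmatrix}a&-b\\-c&d\end{pmatrix},\qquad a,b,c,d>0. \tag{3}$$

Its characteristic polynomial is $p(\lambda)=(a-\lambda)(d-\lambda)-bc$. From $\alpha\delta>\beta\gamma$ we get $p(0)=ad-bc>0$.

If $(u,v)\in R^A$, then $a,d<1$ by (2). The product $ad-bc$ of the eigenvalues lies in $(0,1)$, so the point is not a repellor.

If $(u,v)\notin R^A$, then by (2) and symmetry we may assume $a\ge1$. With $z=\alpha u+\beta v$ we have $u=g(z)$, and so

$$au-bv=u(1-u)z=u\,\frac{z}{1+e^z}<u .$$

Thus $(a-1)u<bv$, and in the same way $(d-1)v<cu$. Hence

$$(a-1)u\cdot(d-1)v\ \le\ (a-1)u\cdot cu\ <\ bv\cdot cu .$$

Dividing by $uv$ gives $p(1)<0$. As $p(0)>0$ and $p(\lambda)\to\infty$ for $\lambda\to\infty$, one eigenvalue lies in $(0,1)$ and the other in $(1,\infty)$. The point is a saddle. □

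The theorem of [8] follows in full.

**Corollary 1** (Theorem 2 of [8])**:** *Let $\alpha,\delta>4$, $\beta,\gamma<0$, $\alpha>|\beta|$ and $\delta>|\gamma|$. Then, for the map (1),*

- *every attractive fixed point is in $R^A$, and every repellor is in $R^R$,*
- *no repellor exists when $\max\{\alpha(\delta-4),\delta(\alpha-4)\}<\beta\gamma$,*
- *every fixed point in $R^S$ is a saddle.*

*Proof:* The assumptions give $\alpha\delta>\beta\gamma$, so Theorem 1 applies. Fixed points outside $R^A$, including those in $R^S$, are saddles and are not attractive. Both claims about repellors hold because there are none. □

**Remark:** Here is the direct check, announced in section 2, that a fixed point $(u,v)\notin R^A$ is not attractive. Again assume $a\ge1$. Write $s_n=u_n-u$ and $t_n=v-v_n$, and take any trajectory with $s_0,t_0>0$. By the mean value theorem,

$$s_{n+1}=a_ns_n+b_nt_n,\qquad t_{n+1}=c_ns_n+d_nt_n$$

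with positive coefficients, so $s_n,t_n>0$ for all $n$. If the trajectory converged to $(u,v)$, these coefficients would converge to $a,b,c,d$. Since $a+bc>1$ and $b+bd>b$, for all large $n$ we would have

$$s_{n+1}+bt_{n+1}=(a_n+bc_n)s_n+(b_n+bd_n)t_n>s_n+bt_n>0,$$

contradicting $s_n+bt_n\to0$. Such trajectories start arbitrarily close to $(u,v)$, so the point is not attractive.

## 4 RNN with Biases

Theorem 1 depends on the absence of biases in (1). Repellors can occur for the map

$$(u_{n+1},v_{n+1})=\big(g(\alpha u_n+\beta v_n+\theta_1),\ g(\gamma u_n+\delta v_n+\theta_2)\big), \tag{4}$$

but the classification still has a short proof.

**Theorem 2:** *Let the weights be as in Theorem 1.*

- *For all $\theta_1,\theta_2$, attractive fixed points of (4) lie in $R^A$, repellors lie in $R^R$, and fixed points in $R^S$ are saddles.*
- *Some choice of $\theta_1,\theta_2$ produces a repellor if and only if $\beta\gamma<(\alpha-4)(\delta-4)$.*

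*Proof:* Formula (3) and the Remark are unaffected by biases, so attractive fixed points lie in $R^A$. Since $p(0)>0$ and $p(a)=p(d)=-bc<0$, the eigenvalues are real and satisfy

$$0<\lambda_2<\min\{a,d\}\le\max\{a,d\}<\lambda_1 .$$

In $R^S$, the number 1 lies between $a$ and $d$ by (2), so the fixed point is a saddle.

A fixed point is a repellor exactly when $\lambda_2>1$, that is, when $a,d>1$ and $p(1)>0$. The first condition says that $(u,v)\in R^R$. The second reads

$$\beta\gamma<\Big(\alpha-\frac1{u(1-u)}\Big)\Big(\delta-\frac1{v(1-v)}\Big).$$

On $R^R$ both factors are positive, and their product attains its maximum $(\alpha-4)(\delta-4)$ at $(\frac12,\frac12)$. This proves necessity. For sufficiency, the biases $\theta_1=-(\alpha+\beta)/2$ and $\theta_2=-(\gamma+\delta)/2$ make $(\frac12,\frac12)$ a fixed point. □

Because $(\alpha-4)(\delta-4)<\alpha(\delta-4)$, every assertion of Corollary 1 remains true with arbitrary biases.

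## 5 Discussion

The regions and the form (3) of the Jacobian are due to [8]. The other tools are classical:

- Locating eigenvalues through signs of the characteristic polynomial is the idea behind the Schur–Cohn, or Jury, test [1].
- The inequality $Jx<x$ at a positive fixed point $x$ is familiar from the theory of concave positive operators [3] and cooperative systems [5]. There it bounds the dominant eigenvalue. Under mutual inhibition it bounds the smaller one.
- The ordering of the eigenvalues in section 4 is, after a diagonal change of basis, the $2\times2$ case of Cauchy interlacing [2].
- The invariant quadrant in the Remark is a standard device for planar competitive maps [4].

The contribution here is to use these tools in place of the geometric argument. This also shows that the condition excluding repellors in [8] is unnecessary for the network studied there. The central region $R^R$ and the lines separating the regions can contain only saddles, so the proof never has to distinguish them from $R^S$. The other sign patterns of weights covered in [6] and [7] are not addressed here.
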